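# Matching Scores and Counting Moments: What a Polynomial Diffusion Model Can Imitate

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-matching imitation learning (SMILING; Wu et al., 2025) trains a diffusion score model where adversarial methods train a discriminator. One argument for this choice is that a linear score does the work of a quadratic discriminator. That example leaves open whether passing to scores adds one to the degree or doubles it. We show that both happen, at very different accuracies. For a generic expert in $\mathbb R^d$, exactly matching the best degree-$r$ diffusion score is equivalent to matching all moments through order $2r$, and $\Theta(d^{r-1})$ noise levels are necessary and sufficient for this. For costs of degree $r+1$, we prove a second-order imitation bound that needs no score realizability and depends on $d$ only logarithmically. In contrast, for *every* expert with a smooth density, some cost of degree $k\ge r+2$ remains uncontrolled at training error $\exp(-\tilde\Omega(d^{k-r-1}))$. This exponent is optimal at $k=2r$.

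## 1 Introduction

An imitation learner does not know the cost on which it will be judged, so its guarantee depends on which costs its objective can detect. For discriminator-based methods this is well understood. Minimizing an integral probability metric (IPM) matches the expert on the span of the discriminator class (Abbeel & Ng, 2004; Swamy et al., 2021). In particular, polynomial discriminators of degree $r$ match moments through order $r$.

Wu et al. (2025) instead minimize the *Diffusion Score (DS) divergence*, which compares the expert's and the learner's scores along a noising process. They argue that scores are the more economical choice, since an exponential family with quadratic features has a linear score, and they support this with an ablation using linear models. However, their guarantee assumes that the class contains the true score of every policy. For polynomial classes this is very restrictive: in one dimension, only Gaussians and point masses have polynomial diffused scores (Alghamdi & Calmon, 2021).

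Without realizability, the linear example suggests two rules. A score is a derivative, so degree $r$ might be worth degree $r+1$. The training loss is a square, so it might be worth degree $2r$. These rules agree only at $r=1$, which leads us to ask:

> ***Which costs does a degree-$r$ diffusion score allow us to imitate?***

For fixed $r$, our answer is summarized below.

| Cost degree $k$ | Matched at zero error | Training error required |
|---|---|---|
| $k\le r+1$ | for every expert | dimension-free up to logarithms |
| $r+2\le k\le 2r$ | for generic experts, but not Gaussian ones | $\exp(-\tilde\Omega(d^{k-r-1}))$, tight at $k=2r$ |
| $k>2r$ | for no expert with a density | none suffices |

Thus, **diffusion doubles the degree, but only one of the additional degrees can be guaranteed at polynomial accuracy.** In high dimension, the doubling comes from combining many noise levels. Its fragility has the same source, because fits at nearby levels are almost linearly dependent. The resulting failure is severe: **a learner can nearly abandon half of the expert's states while the SMILING objective stays exponentially small.**

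## 2 Related Works

**Moment Matching with Restricted Classes.** Liu et al. (2017) show that restricted adversarial divergences enforce generalized moment matching, and Swamy et al. (2021) organize imitation learning around this view. There, the discriminator class specifies the moments. In SMILING, the effective test functions also depend on the expert, and identifying them is our main task. The reduction from the algorithm to its objective (Lemma 2) is the argument of Wu et al. (2025).

**Polynomial Scores and Denoisers.** It is known that the best degree-$r$ denoiser depends only on moments through order $2r$ (Alghamdi & Calmon, 2021; Levine & Weiss, 2026). We prove the generic converse. Iwasaki et al. (2026) recover moments from a polynomial score without diffusion, and observe that the equations can be underdetermined. Miyatake (2026) proves exponential growth of estimation variance with the *degree* in one dimension. Our obstruction holds at fixed degree with unlimited data, and grows with the *dimension*. Like Shen et al. (2025), we average the noise out of the loss analytically.

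**Stein Discrepancies.** The closest positive results concern Gaussian references. For these, Srinivasan et al. (2024) show that a polynomial Stein discrepancy detects exactly the low-order moments. Wang (2026) shows, with norm bounds, that degree-$r$ denoising correlations against a Gaussian baseline encode moments through order $r+1$. The Gaussian case of Theorem 1(a) is contained in these works. We allow non-Gaussian experts whose scores are available only through a misspecified fit.

## 3 Preliminaries

### 3.1 Imitation Learning

We consider an MDP with states in $\mathbb R^d$, horizon $H$, and unknown state cost $c^\star$. Let $d^\pi$ be the state distribution of a policy $\pi$, averaged over the $H$ steps. Writing $P(f)$ for $\mathbb E_{s\sim P}f(s)$, the value of $\pi$ is $V^\pi=H\,d^\pi(c^\star)$. The learner observes states from an expert $\pi^e$ and searches a policy class $\Pi$.

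### 3.2 Polynomial Diffusion Models

Let $\mathcal P_k$ be the polynomials of degree at most $k$, a space of dimension $n_k=\binom{d+k}{k}$. Fix $r\ge1$. The class $\mathcal G_r$ consists of measurable fields $g$ with $g(\cdot,t)\in\mathcal P_r^d$ for each $t$. The forward kernel is $q_t(\cdot\mid s)=\mathcal N(e^{-t}s,(1-e^{-2t})I)$, and the score-matching risk is

$$\mathcal R_t(P,g)=\mathbb E_{s\sim P}\,\mathbb E_{s_t\sim q_t(\cdot\mid s)}\big\|g(s_t,t)-\nabla\log q_t(s_t\mid s)\big\|^2 .$$

Let $g^P\in\mathcal G_r$ minimize this risk at every $t>0$. Training times are uniform on $(0,T]$, where $T\ge1$.

All distributions have finite moments of order $2r$, and tensor norms are Euclidean. The letter $C$ denotes constants that depend only on $r$ and may change between occurrences.

## 4 Algorithm

We study SMILING with score class $\mathcal G_r$. Its objective is an excess risk.

**Definition 1 (Restricted DS Divergence).** For $g\in\mathcal G_r$, define

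$$\mathcal E(P,g)=\frac1T\int_0^T\big[\mathcal R_t(P,g)-\mathcal R_t(P,g^P)\big]\,dt,\qquad D_r(P,Q)=\mathcal E(P,g^Q).$$

When both true scores lie in $\mathcal G_r$, this is the DS divergence of Wu et al. (2025). Their algorithm minimizes $\mathcal E(d^\pi,g^e)$ as follows.

> **Algorithm 1: SMILING (Wu et al., 2025)**
>
> Fit $g^e\in\mathcal G_r$ to the expert states. Then, for $i=1,\dots,K$:
>
> 1. Fit $g^{(i)}\in\mathcal G_r$ to the pooled states of $\pi^{(1)},\dots,\pi^{(i-1)}$.
> 2. Obtain $\pi^{(i)}\in\Pi$ by RL with cost $c^{(i)}(s)=\frac1T\int_0^T[\mathcal R_t(\delta_s,g^e)-\mathcal R_t(\delta_s,g^{(i)})]\,dt$.
>
> Return the uniform mixture $\bar\pi$ of $\pi^{(1)},\dots,\pi^{(K)}$.

We take the excess risks of the fitted scores to be finite under each policy in $\Pi$, so that $d^\pi(c^{(i)})=\mathcal E(d^\pi,g^e)-\mathcal E(d^\pi,g^{(i)})$.

## 5 Theoretical Results

We first determine what it means to minimize the objective exactly.

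**Theorem 1 (Exact matching).**

**(a)** *If $D_r(P,Q)=0$, then $P$ and $Q$ agree on $\mathcal P_{r+1}$. Conversely, agreement on $\mathcal P_{2r}$ implies $D_r(P,Q)=0$. For Gaussian $Q$, agreement on $\mathcal P_{r+1}$ suffices.*

**(b)** *Let $r\ge2$, and fix any $2d^{r-1}+1$ distinct positive times. There is a nonzero polynomial $\Phi$ in the moments of orders $1,\dots,2r$ with the following property. If $\Phi(Q)\ne0$, then every $P$ with $g^P=g^Q$ at these times agrees with $Q$ on $\mathcal P_{2r}$. For such $Q$,*
$$D_r(P,Q)=0\iff P\text{ and }Q\text{ agree on }\mathcal P_{2r}.$$

**(c)** *Suppose $Q$ has a density. For any set of at most $(n_{2r}-2)/(dn_r)=\Theta(d^{r-1})$ times, some $P$ has $g^P=g^Q$ at those times but differs from $Q$ on $\mathcal P_{2r}$. If $Q$ has moments of order $2r+1$, some $P$ has $D_r(P,Q)=0$ but differs from $Q$ on $\mathcal P_{2r+1}$.*

We call $Q$ *generic* if $\Phi(Q)\neq0$ for some choice of times. The remaining moment vectors form a Lebesgue-null set.

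Next, we allow errors in each step of the algorithm.

**Assumption 1.** The following bounds hold.

- **(a)** $\mathcal E(d^{\pi^e},g^e)\le\epsilon_{\rm score}^2$.
- **(b)** $\sum_i\mathcal E(d^{\pi^{(i)}},g^{(i)})\le\inf_{g\in\mathcal G_r}\sum_i\mathcal E(d^{\pi^{(i)}},g)+\mathrm{Regret}(K)$.
- **(c)** $d^{\pi^{(i)}}(c^{(i)})\le\inf_{\pi\in\Pi}d^\pi(c^{(i)})+\epsilon_{\rm RL}$ for every $i$.

These are the conditions of Wu et al. (2025), except that scores are compared with the *best fit in the class*. The error in (a) can therefore vanish however far the true score is from a polynomial. Set $\epsilon_{\rm mis}=\inf_{\pi\in\Pi}\mathcal E(d^\pi,g^e)$, which is at most $\epsilon_{\rm score}^2$ if $\pi^e\in\Pi$. Below, $\epsilon$ is any positive number with

$$\epsilon\ge\epsilon_{\rm score}^2+\epsilon_{\rm RL}+\mathrm{Regret}(K)/K+\epsilon_{\rm mis}.$$

For a scale $\sigma>0$, define the variance proxy

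$$\nu^P(f)=\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\,\|P(\nabla^jf)\|^2 .$$

For polynomial $f$, this equals $\mathrm{Var}_P(f)$ when $P$ is Gaussian with covariance $\sigma^2I$.

**Assumption 2.** For $P\in\{d^{\pi^e},d^{\bar\pi}\}$, the mean of $P$ has norm at most $b$, and $\mathrm{Var}_P(f)\le\nu^P(f)$ for all $f\in\mathcal P_r$.

A Poincaré inequality with constant $C_P$ gives the variance condition with $\sigma^2=rC_P$, by iteration. Support in a ball of radius $R$ gives it with $\sigma^2=8rR^2$. Indeed, iterating the mean value inequality yields $|f-P(f)|\le\sum_{j\ge1}(2R)^j\|P(\nabla^jf)\|$ on the ball. No density is required.

**Theorem 2 (Degree $r+1$ is stable).** *Let $L=\lceil\log_2(2+d/\epsilon)\rceil$. Suppose Assumptions 1 and 2 hold, $e^{2T}\ge Cd(b^2+\sigma^2)L^2$, and $CL^{r+1}\sqrt{T\epsilon}<1$. Then every $c^\star\in\mathcal P_{r+1}$ satisfies*

$$|V^{\bar\pi}-V^{\pi^e}|\le CHL^{r+1}\sqrt{\min\big(\nu^{d^{\pi^e}}(c^\star),\,\nu^{d^{\bar\pi}}(c^\star)\big)\cdot T\epsilon}.$$

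With logarithmic $T$, the bound is $\tilde O(H\sqrt{\nu\epsilon})$ and contains no score approximation error. Note that $\nu$ concerns the cost of one sampled state, rather than the return of a trajectory.

Higher degrees also admit a square-root bound. Write $\|c\|_1$ for the sum of the absolute values of the coefficients of $c$.

**Theorem 3 (Degree $2r$ at high accuracy).** *Let $r\ge2$. For every generic $Q$ there is a finite $A=A(Q)$ with the following property. If $d^{\pi^e}=Q$, Assumption 1 holds, and $A\sqrt{T\epsilon}<1$, then*

$$|V^{\bar\pi}-V^{\pi^e}|\le AH\|c^\star\|_1\sqrt{T\epsilon}\qquad\text{for all }c^\star\in\mathcal P_{2r}.$$

*In every dimension, some $Q$ whose density is within a factor $2$ of $\mathcal N(0,I)$ admits $A\le\exp(Cd^{r-1}\log 2d)$.*

An exponential constant is unavoidable, whichever smooth expert we choose. For $Q$ with a density, define

$$\beta=\max_{0\ne f\in\mathcal P_r}\frac{Q(\|\nabla f\|^2)}{Q(f^2)},\qquad\Gamma=T+\log(1+\beta).$$

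If $Q$ has an $M$-Lipschitz score, as Wu et al. (2025) assume, then $\beta\le CMd$ (Appendix D). So $\Gamma$ is logarithmic in the usual parameters.

**Theorem 4 (Degree $r+2$ is already unstable).** *Let $r+2\le k\le2r$, let $Q$ be any distribution with a density, and set*
$$\delta=Cd\,\Gamma\exp\!\big(-d^{k-r-1}/(C\Gamma)\big).$$
*There is a nonzero $c\in\mathcal P_k$ with $Q(c>0)=1/2$ for which the following hold.*

**(a)** *For $|\theta|<1$, the distribution $Q_\theta=(1+\theta\operatorname{sign}c)\,Q$ satisfies*
$$D_r(Q_\theta,Q)\le\frac{\theta^2\delta}{1-|\theta|}.$$

**(b)** *For each $H\ge2$, there is a two-action MDP with cost $c$ and $d^{\pi^e}=Q$ that admits a run of Algorithm 1 with*
$$\epsilon_{\rm score}=\epsilon_{\rm mis}=\mathrm{Regret}(K)=0,\qquad\epsilon_{\rm RL}\le3H^2\delta,\qquad V^{\bar\pi}-V^{\pi^e}=(H-1)\,Q(|c|).$$

**Tightness.** For the expert constructed in Theorem 3, we have $\beta\le4r$. Gaussian hypercontractivity also gives $Q(|c|)\ge Q(c^2)^{1/2}/C\ge\|c\|_1/(2d)^C$. Apply Theorem 4(b) with $k=2r$, $H=2$ and $T=1$. For large $d$, the best constant for this expert then satisfies

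$$d^{r-1}/C\le\log A\le Cd^{r-1}\log2d .$$

## 6 Examples

**Skewness Reveals Kurtosis.** Take $d=1$ and $r=2$. Let $\kappa_j$ be the cumulants of $Q$, let $y=s+\sqrt\tau z$ with $z$ standard normal, and put $v=\kappa_2+\tau$. Solving the normal equations, the coefficient of $y^2$ in the best quadratic score is

$$\frac{\kappa_3}{v(\kappa_4+2v^2)-\kappa_3^2}.$$

By Theorem 1(a), the fit determines the first three cumulants. If $\kappa_3\ne0$, the formula also determines the fourth. If $\kappa_3=0$, the fit is $-(y-\kappa_1)/v$, and the fourth cumulant is invisible.

**Undetected Mode Collapse.** Take $k=r+2$ and $\theta=1-\sqrt\delta$ in Theorem 4(a). The learner assigns mass $e^{-\tilde\Omega(d)}$ to a region containing half of the expert's mass. Its restricted DS divergence is nevertheless $e^{-\tilde\Omega(d)}$.

## 7 Conclusion

For a generic expert, a degree-$r$ diffusion score has the same exact solutions as a degree-$2r$ discriminator. At polynomial accuracy, the largest degree for which it controls every cost is $r+1$. Our results concern polynomial classes, and we make no claim about trained neural features. We also leave open whether the exponent in Theorem 4 is sharp for $k<2r$, and whether typical experts attain the bound on $A$ in Theorem 3.

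## A Supporting Lemmas

### A.1 The Test Functions of a Score

Put $\tau=e^{2t}-1$ and $\bar\tau=e^{2T}-1$. Let $S_\tau f(s)=\mathbb E f(s+\sqrt\tau z)$ with $z\sim\mathcal N(0,I)$. This operator is invertible on each $\mathcal P_k$. For scalar- or tensor-valued polynomials, and a linear functional $\mu$ on $\mathcal P_{2r}$, define

$$f\star_\tau f'=\sum_{j\ge0}\frac{\tau^j}{j!}\langle\nabla^jf,\nabla^jf'\rangle,\qquad B_\mu^\tau(f,f')=\mu(f\star_\tau f').$$

Parseval's identity for Hermite polynomials gives

$$S_\tau\langle h,h'\rangle=S_\tau h\star_\tau S_\tau h'.\tag{1}$$

For a distribution $P$ and $\tau>0$, the form $B_P^\tau$ is positive definite, because the highest nonzero derivative of a polynomial is constant. We write $\|\cdot\|_{P,\tau}$ for its norm.

Given $g\in\mathcal G_r$, set $h(y)=e^{-t}g(e^{-t}y,t)$ and $a^\tau=S_\tau h$. By Gaussian integration by parts and (1),

$$\mathcal R_t(P,g)=e^{2t}\,\mathbb E\big\|h(s+\sqrt\tau z)+z/\sqrt\tau\big\|^2=e^{2t}\big(\|a^\tau\|_{P,\tau}^2+2P(\operatorname{div}a^\tau)+d/\tau\big).$$

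Let $a_P^\tau$ be the minimizer, and put $m_P^\tau=s+\tau a_P^\tau$. The normal equations, for all $f\in\mathcal P_r^d$, take the two equivalent forms

$$B_P^\tau(a_P^\tau,f)=-P(\operatorname{div}f),\qquad B_P^\tau(m_P^\tau,f)=P(s\cdot f).\tag{2}$$

Their solutions are rational in $\tau$ and in the moments of $P$. They are also defined for any functional whose form is invertible. Since $d\tau=2e^{2t}dt$,

$$\mathcal E(P,g)=\frac1{2T}\int_0^{\bar\tau}\|a^\tau-a_P^\tau\|_{P,\tau}^2\,d\tau.\tag{3}$$

We define the *test functions* of $Q$ by

$$\psi_Q^\tau[f]=m_Q^\tau\star_\tau f-s\cdot f=\tau\,(a_Q^\tau\star_\tau f+\operatorname{div}f)\in\mathcal P_{2r}.$$

They have mean zero under $Q$. Throughout, we write $\lambda=P-Q$. Then (2) gives

$$\lambda(\psi_Q^\tau[f])=P(\psi_Q^\tau[f])=\tau B_P^\tau(a_Q^\tau-a_P^\tau,f).\tag{4}$$

Thus the fits agree at level $\tau$ exactly when $\lambda$ annihilates the test functions at that level.

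### A.2 From the Algorithm to the Test Functions

**Lemma 1.** *Suppose $\mathcal E(P,g)\le\epsilon$ and $\mathcal E(Q,g)\le\epsilon$. There is a function $\Delta\ge0$ with $\int_0^{\bar\tau}\Delta\le4T\epsilon$ such that*
$$|\lambda(\psi_Q^\tau[f])|\le2\gamma\tau\sqrt{\Delta(\tau)}\,\|f\|_{P,\tau}$$
*whenever $0<\tau\le\bar\tau$, $\gamma\ge1$, and $\|\cdot\|_{P,\tau}\le\gamma\|\cdot\|_{Q,\tau}$.*

*Proof.* Take $\Delta(\tau)=\|a^\tau-a_P^\tau\|_{P,\tau}^2+\|a^\tau-a_Q^\tau\|_{Q,\tau}^2$. Apply (3), (4), Cauchy–Schwarz, and the triangle inequality. ∎

**Lemma 2.** *Under Assumption 1, both $\mathcal E(d^{\bar\pi},g^e)$ and $\mathcal E(d^{\pi^e},g^e)$ are at most $\epsilon$.*

*Proof.* The second bound is part (a). Write $P_i=d^{\pi^{(i)}}$ and $P=d^{\bar\pi}$. Linearity of the risk and part (b) give

$$K\mathcal E(P,g^e)=\sum_i\big[\mathcal E(P_i,g^e)-\mathcal E(P_i,g^P)\big]\le\sum_iP_i(c^{(i)})+\mathrm{Regret}(K).$$

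Since $d^\pi(c^{(i)})\le\mathcal E(d^\pi,g^e)$, part (c) bounds each term in the last sum by $\epsilon_{\rm mis}+\epsilon_{\rm RL}$. ∎

### A.3 Large Noise and Bisection

Write $[f]_j=Q(\nabla^jf)$. The symmetric tensors $[f]_0,\dots,[f]_k$ form coordinates on $\mathcal P_k$, since they are triangular in the coefficients of $f$. The next lemma shows that the test functions converge to a cumulant Stein operator of the type used by Barbour (1986).

**Lemma 3.** *For $c\in\mathcal P_{r+1}$, define $f_c\in\mathcal P_r^d$ by $[f_c]_j=[c]_{j+1}/(j+1)$ for $0\le j\le r$. Then $\psi_Q^\tau[f_c]\to Q(c)-c$ as $\tau\to\infty$.*

*Proof.* Put $m=m_Q^\tau$ and $w_j=\tau^j[m]_j$. The polynomial $\nabla^jm-[m]_j$ depends linearly on the coordinates $[m]_l$ with $l>j$ alone. Hence $\tau^j\nabla^jm=w_j+O(\|w\|/\tau)$, coefficientwise.

Equation (2) is therefore an $O(1/\tau)$ perturbation of the invertible system $\sum_j\langle w_j,[f]_j\rangle/j!=Q(s\cdot f)$. So each $w_j$ has a limit $w_j^\infty$, and $\psi_Q^\tau[f]\to-\mathcal Af$, where

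$$\mathcal Af=s\cdot f-\sum_j\frac1{j!}\langle w_j^\infty,\nabla^jf\rangle .$$

For all $f\in\mathcal P_r^d$, we have $Q(\mathcal Af)=0$ and $\partial_i\mathcal Af=f_i+\mathcal A\partial_if$. Differentiating repeatedly shows that, for $j\ge1$, the tensor $[\mathcal Af]_j$ is $j$ times the symmetrization of $[f]_{j-1}$. Thus $\mathcal Af_c$ and $c-Q(c)$ have the same coordinates. ∎

The following is the ham sandwich argument of Stone and Tukey (1942).

**Lemma 4.** *Let $Q$ have a density, and let $W\subset L^1(Q)$ be a subspace containing the constants, with $\dim W<n_k$. Some nonzero $c\in\mathcal P_k$ satisfies $Q(w\operatorname{sign}c)=0$ for all $w\in W$. In particular, $Q(c>0)=1/2$.*

*Proof.* Nonzero polynomials vanish on $Q$-null sets. So $c\mapsto\big(w\mapsto Q(w\operatorname{sign}c)\big)$ is a continuous odd map from the unit sphere of $\mathcal P_k$ to $W^*$. It has a zero by the Borsuk–Ulam theorem. ∎

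## B Proof of Theorems 1 and 3

### B.1 An Expert Whose Test Functions Span

Let $r\ge2$. Call a quantity *polynomially bounded* if its size is at most $(2d)^C$, and *tame* if its size is at most $\exp(Cd^{r-1}\log2d)$.

Equip polynomials with the inner product $\langle s^\alpha,s^{\alpha'}\rangle=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$. Let $\mathcal H$ be the homogeneous polynomials of degree $r$. Partition the multilinear monomials of $\mathcal H$ into $\lceil\binom dr/d\rceil$ groups of size at most $d$, and give every other monomial its own group. There are $G\le2d^{r-1}$ groups. Let $l(\alpha)\in\{1,\dots,G\}$ be the group of $s^\alpha$.

Linear functionals $\omega$ and $\kappa$ on homogeneous polynomials of degrees $2r$ and $r+1$ define a symmetric operator $\Omega$ on $\mathcal H$ and vectors $v_1,\dots,v_d\in\mathcal H$ by

$$\langle\Omega f,f'\rangle=\omega(ff'),\qquad\langle v_i,f\rangle=\kappa(s_if).$$

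We choose them to satisfy a quantitative form of the controllability test of Hautus (1969).

**Lemma 5.** *There are $\omega$ and $\kappa$ with polynomially bounded values on monomials such that:*

1. *$\Omega$ has exactly $G$ distinct eigenvalues $\xi_l$. They are at least $1/2$, and their gaps are at least $1/(2G)$.*
2. *If $\Pi_l$ projects onto the $l$th eigenspace, every unit vector in that eigenspace is a combination of $\Pi_lv_1,\dots,\Pi_lv_d$ with tame coefficients.*

*Proof.* Let $\Lambda\ge2G$ and $D_\alpha=l(\alpha)\Lambda^{\|\alpha\|^2}$. Set $\omega(s^{2\alpha})=\alpha!D_\alpha$, and let $\omega$ vanish on monomials that are not squares. In the orthonormal monomial basis, $\Omega$ has diagonal $D$. Diagonal entries from different groups differ by a factor of at least $1+1/G$.

An off-diagonal entry $\Omega_{\alpha\alpha'}$ is nonzero only if $\alpha-\alpha'\in2\mathbb Z^d$. In particular, multilinear monomials are exact eigenvectors. For a nonzero off-diagonal entry we have $\|\alpha-\alpha'\|^2\ge8$, so the parallelogram identity gives

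$$|\Omega_{\alpha\alpha'}|\le r!\,G\Lambda^{-2}\sqrt{D_\alpha D_{\alpha'}}.$$

A polynomially bounded $\Lambda$ therefore ensures $(1-\frac1{10G})D\preceq\Omega\preceq(1+\frac1{10G})D$. Applying the min-max principle on the span of the non-multilinear monomials proves the first claim. Each eigenspace is either the span of a multilinear group or a line.

Choose the values $\kappa(s^\alpha)$ independently and uniformly from $\{1,\dots,N\}$, where $N=2dG$. We show that $f\mapsto(\kappa(s_if))_{i\le d}$ has a tame left inverse on each eigenspace, except with probability $d/N$.

For a multilinear group, list its exponents as $\alpha_1>\dots>\alpha_p$ in lexicographic order, and consider $\det[\kappa(s_is^{\alpha_j})]_{i,j\le p}$. The variable $\kappa(s_1s^{\alpha_1})$ occurs only in the first entry, and its cofactor has the same form. By induction, the determinant is a nonzero polynomial of degree $p\le d$. The Schwartz–Zippel lemma shows that it vanishes with probability at most $d/N$. Otherwise it is a nonzero integer, and Cramer's rule bounds the entries of the inverse by $(dN)^d$. This is tame because $r\ge2$.

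For a line spanned by a unit vector $f$, choose a largest coefficient $f_\alpha$. Its reciprocal is polynomially bounded. Given the other values of $\kappa$, at most one value of $\kappa(s_1s^\alpha)$ makes $|\kappa(s_1f)|<|f_\alpha|/2$.

Since $Gd/N<1$, one choice of $\kappa$ works for all eigenspaces. Taking adjoints proves the second claim. ∎

We now divide $\omega$ by a sufficiently large $(2d)^C$, fixed in Appendix B.3. The eigenvalues, their gaps, and the reciprocals of both remain polynomially bounded. Extend $\omega$ and $\kappa$ by zero on the other degrees, and set

$$\mu_\eta=\delta_0+\eta\kappa+\omega .$$

**Lemma 6.** *Fix distinct positive $\tau_0,\dots,\tau_G$. For all sufficiently small $\eta>0$, the constant $1$ and the polynomials*
$$\psi^j_{i,f}=\psi_{\mu_\eta}^{\tau_j}[fe_i]\qquad(0\le j\le G,\ \ 1\le i\le d,\ \ f\text{ a monomial in }\mathcal P_r)$$
*span $\mathcal P_{2r}$. One $\eta$ works for all tuples in $[1,2]$ with gaps at least $1/(4G+4)$. For these tuples, every monomial is a combination with tame coefficients.*

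*Proof.* Put $x_j=\tau_j^r$ and $p_i^j=(x_j+\Omega)^{-1}v_i$. For $j=1,\dots,G$,

$$p_i^0-p_i^j=\sum_{l=1}^G\frac{x_j-x_0}{(x_0+\xi_l)(x_j+\xi_l)}\,\Pi_lv_i .$$

The coefficient matrix is a Cauchy matrix with rescaled rows and columns, so it is invertible. Each entry of its inverse is a ratio of products of $O(G)$ factors of the form $x_j+\xi_l$, $x_j-x_{j'}$, or $\xi_l-\xi_{l'}$. These entries are tame for separated tuples. By Lemma 5, the differences $p_i^0-p_i^j$ span $\mathcal H$, with tame coefficients in the separated case.

Writing $f_{(j)}$ for the degree-$j$ part of a scalar polynomial $f\in\mathcal P_r$, we have

$$B_{\mu_0}^\tau(f,f')=\sum_j\tau^j\langle f_{(j)},f'_{(j)}\rangle+\langle\Omega f_{(r)},f'_{(r)}\rangle,\qquad\mu_\eta(s_if)=\eta\langle v_i,f_{(r)}\rangle .$$

The second identity uses $r+1<2r$. By (2), the $i$th component of $m_{\mu_\eta}^{\tau_j}$ is $\eta p_i^j+O(\eta^2)$. Consequently,

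$$\psi^0_{i,f}=-s_if+O(\eta),\qquad\frac{\psi^0_{i,f}-\psi^j_{i,f}}{\eta}=p_i^0\star_{\tau_0}f-p_i^j\star_{\tau_j}f+O(\eta).$$

For levels in $[1,2]$ and $\eta\le(2d)^{-C}$, the implied constants are polynomially bounded.

Consider the limits as $\eta\to0$. The first family, together with $1$, spans $\mathcal P_{r+1}$. A member of the second family equals $(p_i^0-p_i^j)f$ plus terms of degree below $r+\deg f$. Induction on the degree shows that the limits span $\mathcal P_{2r}$. Spanning persists for small $\eta$.

The induction has fewer than $r$ steps. In the separated case, the matrix of limits therefore has a right inverse with a uniform tame bound. By a Neumann series, the perturbed matrix has one too, for a single sufficiently small $\eta$ with tame reciprocal. ∎

### B.2 Main Proof of Theorem 1

**(a)** If $D_r(P,Q)=0$, then (3) and rationality give $a_P^\tau=a_Q^\tau$ for all $\tau>0$. Equation (4) and Lemma 3 imply $\lambda(c)=0$ for all $c\in\mathcal P_{r+1}$. The converse holds because every test function lies in $\mathcal P_{2r}$. For Gaussian $Q$, the field $a_Q^\tau$ is affine, so the test functions lie in $\mathcal P_{r+1}$.

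**(b)** Select $G+1$ of the given levels. For a functional $\mu$ with $\mu(1)=1$, form the coefficient matrix of $1$ and the polynomials $\psi_\mu^{\tau_j}[fe_i]$. Its entries are rational in $\mu$. Their denominators $\det B_\mu^{\tau_j}$ are nonzero at every distribution. By Lemma 6, some minor of size $n_{2r}$ is not identically zero. Clear its denominators to obtain $\Phi$.

If $\Phi(Q)\ne0$, then $1$ and the test functions at these levels span $\mathcal P_{2r}$. By (4), equality of the fits forces $\lambda=0$ on $\mathcal P_{2r}$. The equivalence follows because $D_r(P,Q)=0$ implies equality at every level.

**(c)** With $J$ levels, the constants and the test functions span a space $W$ of dimension at most $1+Jdn_r<n_{2r}$. Apply Lemma 4 with $k=2r$, and set $P=(1+\operatorname{sign}c)Q$. The fits agree at these levels by (4), while $\lambda(c)=Q(|c|)>0$. For the last statement, use $W=\mathcal P_{2r}$ and $k=2r+1$. ∎

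### B.3 Main Proof of Theorem 3

Let $\|\lambda\|=\max_{|\alpha|\le2r}|\lambda(s^\alpha)|$. By Lemma 2, it suffices to show that $\mathcal E(P,g),\mathcal E(Q,g)\le\epsilon$ implies

$$\min(1,\|\lambda\|)\le A\sqrt{T\epsilon}.\tag{5}$$

At each time, the excess risk is a supremum of linear functions of $P$. Hence $\mathcal E(\cdot,g)$ is convex. If $\|\lambda\|>1$, we may replace $P$ by the mixture $Q+\lambda/\|\lambda\|$. We can therefore assume $\|\lambda\|\le1$. Lemma 1 then applies on $[1/2,1]$ with $\gamma$ depending only on $Q$.

**Generic experts.** By rationality and Appendix B.2,

$$\lambda\mapsto\Big(\int_{1/2}^1\sum_{i,f}\lambda(\psi_Q^\tau[fe_i])^2\,d\tau\Big)^{1/2}$$

is a norm on the functionals with $\lambda(1)=0$. Here $f$ ranges over the monomials in $\mathcal P_r$. Equivalence of norms and Lemma 1 give (5).

**The explicit bound.** Let $\mu=\mu_\eta$, with the uniform $\eta$ of Lemma 6, and let $\mathrm{He}_j$ be the monic Hermite polynomials. Set $\chi_0=1$. Choose smooth, compactly supported functions $\chi_1,\dots,\chi_{2r}$ on $\mathbb R$ such that $\mathbb E[\chi_j(z)\mathrm{He}_l(z)]=\mathbf 1\{j=l\}$ for $0\le l\le2r$. They exist by linear independence. Define

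$$\frac{dQ}{d\mathcal N(0,I)}(s)=\sum_{|\alpha|\le2r}\mu(s^\alpha)\prod_i\chi_{\alpha_i}(s_i).$$

Each product has at most $2r$ nonconstant factors, so it is bounded by $C$. We choose the rescaling of $\omega$, and shrink $\eta$ by a polynomial factor if necessary, so that this ratio lies in $[1/2,3/2]$.

By construction, $Q(\mathrm{He}_\alpha)=\mu(s^\alpha)$. Since $S_1\mathrm{He}_\alpha=s^\alpha$, we have $Q=\mu\circ S_1$ on $\mathcal P_{2r}$. Equation (1) implies $S_1(f\star_\tau f')=S_1f\star_{1+\tau}S_1f'$. Hence $S_1a_Q^\tau=a_\mu^{1+\tau}$, and

$$S_1\psi_Q^\tau[f]=\frac{\tau}{1+\tau}\,\psi_\mu^{1+\tau}[S_1f].$$

Both $S_1$ and its inverse have polynomially bounded matrices. So Lemma 6 applies to the test functions of $Q$ at separated levels in $[1/2,1]$.

Divide $[1/2,1]$ into $2G+2$ equal intervals. In every second interval, choose $\tau_j$ with $\Delta(\tau_j)\le16(G+1)T\epsilon$. Lemma 6 bounds $\|\lambda\|$ by a tame multiple of $\max_{i,j,f}|\lambda(\psi_Q^{\tau_j}[fe_i])|$.

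The moments of $P$ through order $2r$ are at most $C$ in size, and $Q\ge\frac12\mathcal N(0,I)$. Therefore $\gamma$ and the norms $\|fe_i\|_{P,\tau_j}$ in Lemma 1 are polynomially bounded. This proves (5) with tame $A$. ∎

## C Proof of Theorem 2

Let $P$ and $Q$ be $d^{\bar\pi}$ and $d^{\pi^e}$, in either order. Lemma 2 allows us to use Lemma 1. We will extrapolate from finite noise to the limit in Lemma 3, using polynomial truncation as in Demanet and Townsend (2019).

### C.1 Comparing Norms

Define $|f|_\rho^2=\sum_{j\ge0}\rho^j\|[f]_j\|^2/j!$, and let $\rho_0=4r\sigma^2$. For $\rho\ge\rho_0$ and $f$ of degree at most $r$, Assumption 2 gives

$$\sum_j\frac{\rho^j}{j!}\,Q\big(\|\nabla^jf-[f]_j\|^2\big)\le\sum_{l\le r}\frac{(\rho+\sigma^2)^l-\rho^l}{l!}\,\|[f]_l\|^2\le\frac13|f|_\rho^2.\tag{6}$$

This also holds for complex coefficients. The analogous inequality holds for $P$ in its own coordinates.

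There are symmetric tensors $u_l$ such that $\lambda(c)=\sum_{l=1}^{r+1}\langle u_l,[c]_l\rangle/l!$ on $\mathcal P_{r+1}$. Set

$$U(\rho)^2=\sum_{l=1}^{r+1}\frac{\|u_l\|^2}{l!\,\rho^l}=\sup\big\{\lambda(c)^2:\ c\in\mathcal P_{r+1},\ |c|_\rho\le1\big\}.$$

We first bound $U$ crudely. The identity $P(s^\alpha s_i)=P(s^\alpha)P(s_i)+\mathrm{Cov}_P(s^\alpha,s_i)$ and Assumption 2 show inductively that moments of order $l\le r+1$ have size at most $C(b+\sigma)^l$. The same is true for $Q$. The tensor $u_l$ is the $l$th derivative at zero of the formal series $P(e^{x\cdot s})/Q(e^{x\cdot s})$. Its entries therefore have size at most $C(b+\sigma)^l$, so $\|u_l\|^2\le Cd^l(b+\sigma)^{2l}$.

From now on, let $\rho$ be the smallest number at least $\rho_0$ with $U(\rho)\le1$. The crude bound and the hypothesis on $T$ give

$$\rho\le Cd(b^2+\sigma^2),\qquad\rho/\bar\tau\le1/(4L^2).$$

For $\tau\ge\rho$ and $h\in\mathcal P_r$, we have $P(h)^2\le2Q(h)^2+2\lambda(h-Q(h))^2\le2|h|_\tau^2$. Apply this to the derivatives of $f$, and use (6) for $P$:

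$$\|f\|_{P,\tau}^2\le\frac43\sum_j\frac{\tau^j}{j!}\|P(\nabla^jf)\|^2\le\frac83|f|_{2\tau}^2\le C|f|_\tau^2\le C\|f\|_{Q,\tau}^2.\tag{7}$$

### C.2 Main Proof

Fix $c\in\mathcal P_{r+1}$ with $|c|_\rho\le1$. The definition of $f_c$ gives $|f_c|_\rho^2\le1/\rho$. Consider the rational function

$$\phi(x)=\lambda\big(\psi_Q^{\rho/x}[f_c]\big).$$

By Lemma 3, it is regular at zero and $\phi(0)=-\lambda(c)$.

**A bound on the unit disc.** For complex $\tau$ with $|\tau|\ge\rho$, split $B_Q^\tau(f,f')$ into the diagonal form $\sum_j\tau^j\langle[f]_j,[f']_j\rangle/j!$ and a covariance term. Relative to the norm $|\cdot|_{|\tau|}$, all singular values of the diagonal form equal one. The covariance term has norm at most $1/3$ by (6). Hence $B_Q^\tau$ has an inverse of norm at most $3/2$, and $\phi$ has no poles in the closed unit disc.

Let $\bar s=Q(s)$. By (2), $B_Q^\tau(m_Q^\tau-\bar s,f)=Q((s-\bar s)\cdot f)$. Since $Q(\|s-\bar s\|^2)\le d\sigma^2$, inequality (6) yields $|m_Q^\tau-\bar s|_{|\tau|}\le\sigma\sqrt d$. Also, $|s-\bar s|_\rho=\sqrt{d\rho}$, and

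$$\phi(\rho/\tau)=B_P^\tau(m_Q^\tau-\bar s,f_c)-P\big((s-\bar s)\cdot f_c\big).$$

Cauchy–Schwarz and (7) give $|\phi|\le C\sqrt d$ on the unit circle. The maximum principle extends this to the disc.

**A bound on the real axis.** For $\tau=\rho/x\in[\rho,\bar\tau]$, we have $|f_c|_\tau^2\le x^{-r}/\rho$. Lemma 1 and (7) give $x^r\phi(x)^2\le C\tau^2\Delta(\tau)/\rho$. Since $|dx|=\rho\,d\tau/\tau^2$,

$$\int_{\rho/\bar\tau}^1x^r\phi(x)^2\,dx\le CT\epsilon.\tag{8}$$

**Extrapolation.** Let $p$ be the degree-$L$ Taylor polynomial of $\phi$ at zero. Cauchy's estimates give $|\phi-p|\le C\sqrt d\,2^{-L}\le C\sqrt{T\epsilon}$ on $[0,1/2]$. On $I=[1/(4L^2),1/2]$, inequality (8) therefore implies $\|p\|_{L^2(I)}\le CL^r\sqrt{T\epsilon}$.

Map $I$ affinely onto $[-1,1]$. The origin maps to a point $y$ with $1\le|y|\le1+2/L^2$. At this point, the Legendre polynomial of degree $j\le L$ has size at most $(|y|+\sqrt{y^2-1})^j\le C$. Expanding $p$ in normalized Legendre polynomials gives

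$$|\lambda(c)|=|p(0)|\le C\Big(\sum_{j\le L}(2j+1)\Big)^{1/2}\|p\|_{L^2(I)}\le CL^{r+1}\sqrt{T\epsilon}.$$

Taking the supremum over $c$ yields $U(\rho)\le CL^{r+1}\sqrt{T\epsilon}<1$. Continuity of $U$ and minimality of $\rho$ now force $\rho=\rho_0$. Finally, $|c^\star-Q(c^\star)|_{\rho_0}^2\le(4r)^{r+1}\nu^Q(c^\star)$, so

$$|\lambda(c^\star)|\le CL^{r+1}\sqrt{\nu^Q(c^\star)\,T\epsilon}.$$

Multiplying by $H$ and using both orders of $P$ and $Q$ proves the theorem. ∎

## D Proof of Theorem 4

### D.1 Approximating the Test Functions

We show that the test functions of $Q$ lie exponentially close to a space of small dimension. This uses the standard low-rank approximation of solutions to parameter-dependent linear systems (see, e.g., Kressner & Tobler, 2011).

Since $Q$ has a density, $B_Q^0$ is also positive definite. Put $\ell(\tau)=\max(1/\beta,\tau/r)$. For $f$ of degree at most $r$,

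$$\|\nabla f\|_{Q,\tau}^2\le\|f\|_{Q,\tau}^2/\ell(\tau).\tag{9}$$

The bound with $\beta$ holds term by term. The bound with $r/\tau$ holds because the left side is the $\tau$-derivative of $\|f\|_{Q,\tau}^2$, a polynomial of degree at most $r$ with nonnegative coefficients.

Set $\tau_0=0$ and $\tau_{i+1}=\tau_i+\ell(\tau_i)/4$. This sequence reaches $r/\beta$ after $4r$ steps and then grows geometrically. So at most $C\Gamma$ of the intervals $[\tau_i,\tau_{i+1}]$ cover $[0,\bar\tau]$.

On one such interval, the binomial theorem gives

$$B_Q^\tau(f,f')=\sum_j\frac{(\tau-\tau_i)^j}{j!}B_Q^{\tau_i}(\nabla^jf,\nabla^jf')=:B_Q^{\tau_i}\big((I+E_\tau)f,f'\big).$$

The operator $E_\tau$ is a polynomial in $\tau$ of degree at most $r$. Relative to $B_Q^{\tau_i}$, inequality (9) shows that $0\preceq E_\tau\preceq(e^{1/4}-1)I\preceq I/3$.

By (2), we have $a_Q^\tau=(I+E_\tau)^{-1}a_Q^{\tau_i}$. Moreover, (2) and (9) give

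$$\|a_Q^{\tau_i}\|_{Q,\tau_i}^2=-Q(\operatorname{div}a_Q^{\tau_i})\le\sqrt{d/\ell(\tau_i)}\;\|a_Q^{\tau_i}\|_{Q,\tau_i}.$$

For an integer $N\ge0$, define $\tilde a^\tau=\sum_{j<N}(-E_\tau)^ja_Q^{\tau_i}$. Then

$$\|a_Q^\tau-\tilde a^\tau\|_{Q,\tau}^2=B_Q^{\tau_i}\big(E_\tau^{2N}(I+E_\tau)^{-1}a_Q^{\tau_i},\,a_Q^{\tau_i}\big)\le9^{-N}d/\ell(\tau_i).$$

Integrating over all the intervals,

$$\int_0^{\bar\tau}\|a_Q^\tau-\tilde a^\tau\|_{Q,\tau}^2\,d\tau\le Cd\,\Gamma\,9^{-N}.\tag{10}$$

Let $W$ be the span of $1$ and the functions $\tilde a^\tau\star_\tau f+\operatorname{div}f$, for $\tau\le\bar\tau$ and $f\in\mathcal P_r^d$. On each interval, these functions are polynomials in $\tau$ of degree at most $rN$. Hence $\dim W\le C\Gamma Nd^{r+1}$ if $N\ge1$, while $W=\mathcal P_{r-1}$ if $N=0$. Since $n_k>d^k/k!$, the choice $N=\lfloor d^{k-r-1}/(C\Gamma)\rfloor$ with a sufficiently large $C$ ensures $\dim W<n_k$.

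### D.2 Main Proof

**(a)** Apply Lemma 4 to $W$ to obtain $c$, and let $P=Q_\theta$. Then $\lambda$ annihilates $W$, so (4) gives

$$B_P^\tau(a_Q^\tau-a_P^\tau,f)=B_\lambda^\tau(a_Q^\tau-\tilde a^\tau,f)\le|\theta|\,\|a_Q^\tau-\tilde a^\tau\|_{Q,\tau}\,\|f\|_{Q,\tau}.$$

Take $f=a_Q^\tau-a_P^\tau$ and use $P\ge(1-|\theta|)Q$. This yields

$$\|a_Q^\tau-a_P^\tau\|_{P,\tau}^2\le\frac{\theta^2}{1-|\theta|}\,\|a_Q^\tau-\tilde a^\tau\|_{Q,\tau}^2 .$$

Equations (3) and (10) prove the claim.

**(b)** Draw the initial state from $Q$. From any state, let action $\pm$ draw the next state from $Q_{\pm1}$. The expert chooses actions uniformly, and $\Pi$ contains all policies. Every policy then has $d^\pi=Q_\theta$ for some $|\theta|\le1-1/H$, and the expert has $\theta=0$.

Take $g^e=g^Q$, and suppose $g^{(i)}$ is the exact fit to one such distribution $Q_{\theta'}$. If $\theta'=0$, then $c^{(i)}=0$. Otherwise, let $D=D_r(Q_{\theta'},Q)$, which is at most $H\delta\theta'^2$ by part (a).

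The affine function $\theta\mapsto Q_\theta(c^{(i)})$ equals $D$ at $\theta'$. At zero it equals $-D_r(Q,Q_{\theta'})$, which lies in $[-HD,0]$ by (3), because $Q\le HQ_{\theta'}$. Its slope therefore has size at most $H(H+1)\delta$. Consequently, *every* policy is $3H^2\delta$-optimal for $c^{(i)}$.

The RL step may thus return, in every round, the policy that always plays $+$. The first fit uses no data, so we choose it equal to the later ones. The regret is then zero, and

$$V^{\bar\pi}-V^{\pi^e}=H(1-1/H)\,Q(c\operatorname{sign}c)=(H-1)\,Q(|c|).\qquad∎$$

**The bound on $\beta$.** Suppose $Q$ has a density $p$ whose score is $M$-Lipschitz. From any point $s$, move a distance $M^{-1/2}$ along coordinate $i$, in a direction where the initial derivative of $\log p$ is nonnegative. Along this segment, $p\ge e^{-1/2}p(s)$. Equivalence of norms for univariate polynomials of degree at most $r$ gives

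$$p(s)\,(\partial_if(s))^2\le CM^{3/2}\int_{|u|\le M^{-1/2}}(pf^2)(s+ue_i)\,du .$$

Integrating in $s$ and summing over $i$ yields $\beta\le CMd$.
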